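# Minimizing the Robustness Bound of Graph Convolutional Networks Over All Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Convolutional Networks (GCNs) are sensitive to perturbations of their node features. A known bound on this sensitivity is a product of weight norms and one graph quantity, the total weight $S_L$ of the normalized walks of length $L$. Orthonormalization controls the weights. In this work, we ask which graphs minimize the remaining factor. We determine the minimum up to an absolute constant for every number of nodes, edges and layers. The best graphs on $n$ nodes have polynomially growing average degree, and the answer depends on the parity of the depth. It has order $n^{2/3}$ for odd $L$ and $n^{(2L+1)/(3L+1)}$ for even $L$. We further obtain the exact leading constant for all even $L$, all odd $L\le 13$ and all sufficiently large odd $L$, and determine it within $8\%$ in the remaining cases. Complete bipartite graphs are asymptotically optimal for odd $L\le13$, but not for odd $L\ge27$.

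## 1 Introduction

Graph Convolutional Networks (GCNs) (Kipf & Welling, 2017) are among the most widely used models for relational data, and small changes to their input can alter their predictions (Zügner et al., 2018). Abbahaddou et al. (2024) bound the expected vulnerability of a GCN to node feature attacks by a product of weight norms and a sum of normalized walks. Their defense, GCORN, acts on the first factor by orthonormalizing the weights. About the second factor, they remark that it tends to be smaller in sparser graphs.

In this work, we ask how small the second factor can be, and which graphs make it so. For the class of orthonormal networks, this factor is exactly the largest possible effect of a unit-budget attack. Our question therefore asks how much robustness the topology alone can supply.

Sparsity turns out to be an obstacle. On graphs of bounded average degree, the walk sum is within a constant factor of its largest possible value. Polynomial savings require many edges and very unequal degrees. The self-loops of the GCN then constrain odd and even depths in different ways.

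Our main contributions are: **(i)** the optimal trade-off between the walk sum and the number of edges, up to a constant that does not depend on the depth, **(ii)** the exact asymptotics of the minimum at every even depth, and **(iii)** the exact asymptotics at small and at large odd depths, where different families of graphs are optimal.

## 2 Related Work

Among *robustness bounds for GCNs*, our starting point is Theorem 4.1 of Abbahaddou et al. (2024). The same walk sum appears in the initialization-dependent bounds of Ennadir et al. (2024), and its even-length version appears in the generalization bounds of Yi (2026). Chen et al. (2024) use walks to bound the variance of graph convolutions for particular local topologies. Mafi et al. (2026) analyze attacks through the dominant eigenpair of a power of the propagation matrix. To our knowledge, the minimum of the walk sum over graphs has not been studied.

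The closest results in *extremal graph theory* concern the index $\sum_{uv\in E}(\deg u\,\deg v)^{-1/2}$ of Randić (1975), which is half the walk sum for one layer without self-loops. Bollobás & Erdős (1998) proved that the star minimizes it among graphs without isolated nodes, and O & Shi (2017) gave sharp bounds under degree constraints. The simplest of our inequalities, the first one in (2) below, is the analogue for longer walks of a known bound on this index (see Elphick & Wocjan, 2015). Harshitha et al. (2026) bound a version of the index for graphs with loops. These results concern walks of one step. With self-loops and longer walks, the star is far from optimal and new exponents appear.

## 3 The Normalized Walk Sum

Let $G=(V,E)$ be a simple graph, not necessarily connected, with $n$ nodes, $m$ edges and adjacency matrix $A$. We write
$$d_u=1+\deg u,\qquad M=\sum_u d_u=n+2m,\qquad \bar d=M/n,\qquad \tilde A=D^{-1/2}(A+I)D^{-1/2},$$
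where $D=\operatorname{diag}(d_u)$. An $L$-layer GCN $\Phi$ applies $Y\mapsto\phi(\tilde AYW^{(\ell)})$ for $\ell=1,\dots,L$, with a 1-Lipschitz entrywise activation $\phi$.

**Definition 3.1 (Walk Sum).** Let $\hat w_u=(\tilde A^L\mathbf 1)_u$. The walk sum of $G$ is $S_L(G)=\sum_u\hat w_u$. We denote its minimum over all graphs on $n$ nodes by $S_L^*(n)$, and its minimum over those with exactly $m$ edges by $S_L^*(n,m)$.

We include self-loops and count one step per layer, following the propagation rule in the proofs of Abbahaddou et al. (2024).

**Relating the Walk Sum to Robustness.** Suppose that all weights have spectral norm at most one and that $\max_u\|X_u-X'_u\|_2\le\epsilon$. The triangle inequality, applied layer by layer as in that work, gives
$$\sum_u\|\Phi(X)_u-\Phi(X')_u\|_2\le\epsilon\, S_L(G).\tag{1}$$
Equality holds for ReLU with identity weights, when $X=0$ and every row of $X'$ equals $\epsilon e_1$. Hence $S_L(G)$ is the best constant in (1) for orthonormal GCNs.

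We always have $S_L(G)\le n$. Equality holds exactly when every component is regular (Appendix A.1), so the empty graph and the complete graph are both as bad as possible.

## 4 The Most Robust Graphs for Graph Convolutional Networks

### 4.1 On the Effect of Sparsity

Let $\theta_L=1$ for odd $L$, and $\theta_L=L/(L+1)$ for even $L$.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all $L,n\ge1$ and $0\le m\le\binom n2$,*
$$\max\Big\{\bar d^{\,-\theta_L},\sqrt{\bar d/n}\Big\}\ \le\ \frac{S_L^*(n,m)}{n}\ \le\ C\max\Big\{\bar d^{\,-\theta_L},\sqrt{\bar d/n}\Big\}.$$

The proof is provided in Appendix A. Additional edges improve the best attainable bound until the two terms meet. Equating them gives the following consequence.

**Corollary 4.2.** *Let $\alpha_L=2/3$ for odd $L$ and $\alpha_L=(2L+1)/(3L+1)$ for even $L$. Then $S_L^*(n)=\Theta(n^{\alpha_L})$, and every minimizer has $\bar d=\Theta(n^{2\alpha_L-1})$. The implied constants are absolute.*

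### 4.2 On Networks of Even Depth

**Theorem 4.3.** *For every fixed even $L$, as $n\to\infty$,*
$$S_L^*(n)=(1+o(1))\,(3L+1)\Big(\frac{27}{16L^3}\Big)^{\frac{L}{3L+1}}\,n^{\frac{2L+1}{3L+1}}.$$

This value is attained asymptotically by a clique of $\Theta(n^{\alpha_L})$ hubs, with almost every other node joined to $\Theta(n^{1/(3L+1)})$ of them. With fewer links, a node would retain too much of its own perturbation through its self-loop. With more, too much would return to it from the hubs. Theorem 4.3 is proved in Appendix B.

### 4.3 On Networks of Odd Depth

In a bipartite graph, a walk of odd length can end on its starting side only by using a self-loop. This allows a smaller exponent. For odd $L$, put
$$c_L=3\Big(\frac{\min\{L+1,\,27\}}{2}\Big)^{1/3}.$$

**Theorem 4.4.** *There is an absolute constant $L_0$ such that the following hold for every fixed odd $L$, as $n\to\infty$.*

1. *$S_L^*(n)\le(c_L+o(1))\,n^{2/3}$.*
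2. *If $L\le13$ or $L\ge L_0$, then $S_L^*(n)=(c_L+o(1))\,n^{2/3}$.*
3. *If $L\ge15$, then $S_L^*(n)\ge(c'_L-o(1))\,n^{2/3}$, where*
$$c'_L=6\rho_L^{1/3}(1+\rho_L)\ge0.92\,c_L,\qquad \rho_L=\tfrac14\Big(\sqrt{9-\tfrac{32}{L-3}}-1\Big).$$
4. *Complete bipartite graphs attain $S^*_L(n)$ asymptotically if $L\le13$, and do not if $L\ge27$.*

The best complete bipartite graph has $\Theta(n^{1/3})$ hubs. Its constant grows with $L$, because a walk can loop at each visit to the large side. A second family has three levels: about $n^{1/2}$ hubs, about $n^{5/6}$ nodes joined to all hubs, and the remaining nodes with degree about $n^{1/6}$. In this family, loops in the middle of a walk are negligible, and the constant stays at $9\cdot2^{-1/3}$.

The proof is provided in Appendix C. The value of $L_0$ that it yields is very large, and we do not determine the exact constant for $15\le L<L_0$.

### 4.4 On the Role of Self-Loops

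**Proposition 4.5.** *Replace $\tilde A$ by the normalized adjacency matrix without self-loops, and consider graphs without isolated nodes. The minimum walk sum is then $2\sqrt{n-1}$ for odd $L$, and $\Theta(n^{2/3})$ for even $L$.*

The case $L=1$ is the theorem of Bollobás & Erdős (1998). Thus the dependence on parity is already present without loops, while the exponents $(2L+1)/(3L+1)$ are caused by them. The proof is provided in Appendix D.

## 5 Numerical Illustration

Table 1 evaluates our formulas. These values are asymptotic, and the gap between the odd and even exponents is at most $1/21$.

*Table 1: Exponent and leading constant of $S_L^*(n)$.*

| $L$ | 1 | 2 | 3 | 4 | 5 | 13 | 15 | 27 | odd, $\ge L_0$ |
|---|---|---|---|---|---|---|---|---|---|
| Exponent | 2/3 | 5/7 | 2/3 | 9/13 | 2/3 | 2/3 | 2/3 | 2/3 | 2/3 |
| Constant | 3 | 4.49 | 3.78 | 4.25 | 4.33 | 5.74 | [5.98, 6] | [6.59, 7.15] | 7.14 |

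The lower bound of Theorem 4.1 applies at every size. For Cora, Abbahaddou et al. (2024) report $n=2708$ and $m=5208$, so that $\bar d^{\,2/3}<2.9$. Consequently, no pruning or rewiring of its edges can improve the two-layer bound (1) by a factor of $2.9$.

## 6 Conclusion

We have determined, up to an absolute constant, how far the graph can reduce the sensitivity of an orthonormal GCN at every density and depth. The optimal graphs are polynomially dense, and their shape depends on the depth and its parity. These results concern sensitivity only: a small walk sum also attenuates clean features, and we make no claim about accuracy. We conjecture that $c_L$ is the correct constant for every odd $L$.

---

# Appendix

## A Proof of Theorem 4.1

### A.1 Notation and Lower Bounds

From now on, the degree of $u$ means $d_u$, and $\operatorname{vol}(Z)=\sum_{u\in Z}d_u$. A step of a walk either follows an edge or stays in place, which we call a *loop*. The weight of a walk is the product of the corresponding entries of $\tilde A$. Thus $S_L$ is the total weight of the walks with $L$ steps, and it is additive over components.

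Let $P=D^{-1}(A+I)$, and let $U_0,U_1,\dots$ be the associated random walk. Its stationary law is $\pi(u)=d_u/M$. The operator $P$ is a self-adjoint contraction for $\langle x,y\rangle=\sum_ud_ux_uy_u$, whose norm we denote by $\|\cdot\|$. Put $f_u=d_u^{-1/2}$ and $T=\sum_u\sqrt{d_u}$. Then
$$S_L=\langle f,P^Lf\rangle=\sum_{u,v}P^L(u,v)\sqrt{d_u/d_v}=n-\tfrac12\sum_{u,v}d_uP^L(u,v)(f_u-f_v)^2.$$
Since $P^L(u,v)>0$ on every edge, this also gives the equality case of $S_L\le n$.

We have $\mathbb E_\pi[d_{U_0}d_{U_1}]\le M^{-1}\sum_{u,v}d_ud_v=M$, so $\mathbb E_\pi\log d_{U_0}\le\frac12\log M$. Jensen's inequality now gives
$$S_L=M\,\mathbb E_\pi(d_{U_0}d_{U_L})^{-1/2}\ge\sqrt M,\qquad T=M\,\mathbb E_\pi d_{U_0}^{-1/2}\ge M^{3/4}.\tag2$$
The walks consisting only of loops give
$$S_L\ge\sum_ud_u^{-L}.\tag3$$

If $L=2k+1$, keep the walks whose first step is a loop. Using symmetry and $x^3y+xy^3\ge2x^2y^2$, we obtain
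$$S_L\ge\langle f^3,P^{2k}f\rangle\ge\|P^kf^2\|^2\ge\langle f^2,\mathbf 1\rangle^2/M=n^2/M.\tag4$$

If $L=2k$, then $S_L=\|P^kf\|^2\ge T^2/M$. With $x=(T/n)^2$, convexity in (3) gives $S_L\ge nx^{-L}$. Hence
$$S_L/n\ge\max\{x^{-L},x/\bar d\}\ge\bar d^{\,-L/(L+1)}.$$
Together with (2) and (4), this proves the lower bound.

### A.2 Three Families of Graphs

We build graphs on $N$ nodes, of which $a$ are called *hubs*. The first family is the complete bipartite graph $K_{a,N-a}$. In the second family, $\mathcal C(a,r)$, the hubs form a clique. In the third, $\mathcal B(a,b,r)$, the hubs are pairwise non-adjacent and are all joined to $b\ge1$ *core* nodes.

In the last two families, $r$ divides $a$ and the hubs are split into groups of size $r$. Each group is completely joined to its own set of $q$ *leaves*, where $q$ is as large as the $N$ nodes allow. Fewer than $a/r$ nodes remain, and they are left isolated. Note that $q\le Nr/a$ and that each leaf has degree $d=r+1$.

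**Lemma A.1.** *For $L=2k+1$,*
$$S_L(K_{a,N-a})\le2\sqrt{N(a+1)}+(k+1)N/a+a+k.\tag5$$
*For every $L$,*
$$S_L(\mathcal C(a,r))\le\Big(\frac{N\sqrt d}{a}+\sqrt a\Big)^2+Nd^{-L}+N\min\Big\{1,\frac{Nr}{a^2}\Big\}^L+\frac ar.\tag6$$
*For odd $L$, with $\kappa=N/(ab)$ and $\omega=2L\kappa$,*
$$S_L(\mathcal B(a,b,r))\le2\sqrt{b(a+1)}+2N\sqrt{d/b}+\frac{2N}{\sqrt{ad}}+2N\kappa+\mathcal E,\tag7$$
*where $\mathcal E=Nd^{-L}+2a+\omega\big(N\kappa d+2N\sqrt{d/a}+2b\big)$.*

*Proof.* For (5), walks between the two sides have weight at most $\sqrt{N(a+1)}$ in each direction. Walks from hubs to hubs have weight at most $a$. A walk between non-hubs must contain a loop. The first loop occurs at a given odd step with probability at most $1/a$, and at a given even step with probability at most $1/(N-a+1)$. Summing over the steps and starting nodes gives (5).

For (6), the case $q=0$ is immediate. Otherwise, discard the isolated nodes, which contribute less than $a/r$. The functions that are constant on the hubs and constant on the leaves form an invariant plane containing $f$. On this plane $P$ has the eigenvalues $1$ and $\lambda=1/d-q/(a+q)$. Hence the walk sum is at most $T^2/M+N|\lambda|^L$. It remains to use $T\le N\sqrt d+a\sqrt{a+q}$ and $M\ge a(a+q)$.

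For (7), first start the walk at a hub, and let $p_i$ be the probability of being at a leaf at time $i$. A hub moves to a leaf with probability at most $q/b\le\kappa r$. Thus $p_{i+1}\le\kappa r+p_i/d$, and by induction $p_i\le\kappa d$.

Since $1/a$ and $1/b$ are at most $\kappa$, each step is a loop with probability at most $2\kappa$. Without loops, the walk is at a hub exactly at even times. Up to time $L$, this pattern therefore fails with probability at most $\omega$. It follows that $p_i\le\kappa d\omega+\kappa$ for even $i\le L$.

A walk from a leaf stays there throughout with probability $d^{-L}$. It first moves to a hub at an even step with probability at most $1/d$. Conditioning on the first move to a hub gives
$$P^L(\text{leaf},\text{leaves})\le d^{-L}+2\kappa+\kappa d\omega,\qquad P^L(\text{leaf},\text{core})\le1/d+\omega.$$
Similarly, $P^L(\text{core node},\text{core})\le1/a+\omega\le2\omega$.

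The weights of the six types of walks, counting both directions, are therefore bounded as follows.

| Endpoints | Weight at most |
|---|---|
| core, hub | $2\sqrt{b(a+1)}$ |
| leaf, hub | $2N\sqrt{d/b}$ |
| leaf, core | $2N\sqrt{d/a}\,(1/d+\omega)$ |
| leaf, leaf | $N(d^{-L}+2\kappa+\kappa d\omega)$ |
| core, core | $2b\omega$ |
| hub, hub | $a$ |

The isolated nodes add at most $a$. ∎

### A.3 The Upper Bound

All constants in this subsection are absolute. We first show that, for $1\le\delta\le N$, some graph with $N$ nodes and at most $\delta N$ edges satisfies
$$S_L=O\big(N\delta^{-\theta_L}+\sqrt{\delta N}\big).\tag8$$
For odd $L$ we may assume $\delta\le N^{1/3}$, since the claim for $\delta=N^{1/3}$ implies it for all larger $\delta$. If $\delta<64$, take the empty graph. Otherwise, we proceed as follows.

- If $L=1$, use (5) with $a=\lfloor\delta\rfloor$.
- If $L\ge2$, let $r=\lceil\delta^{1/(L+1)}\rceil\le\delta/2$, and let $a$ be the largest multiple of $r$ not exceeding $\sqrt{\delta N}$. Then $\mathcal C(a,r)$ has at most $a^2/2+Nr\le\delta N$ edges. By (6), its walk sum is $O(N\delta^{-L/(L+1)}+\sqrt{\delta N})$. This settles even $L$. It also settles odd $L$ with $\delta\le L^2$, because then $\delta^{1/(L+1)}=O(1)$.
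- If $L\ge3$ is odd and $\delta>L^2$, let $r=\lfloor\sqrt\delta\rfloor$, $a=r^3\le\sqrt N$ and $b=\lfloor N/(2r)\rfloor$. Then $\mathcal B(a,b,r)$ has at most $ab+Nr\le\delta N$ edges. We have $\kappa=O(1/\delta)$, while $\omega$ and $\sqrt{d/a}$ are $O(\delta^{-1/2})$. Every term of (7) is therefore $O(N/\delta+\sqrt{\delta N})$.

Now fix $n$ and $m$, and let $s=\lceil\sqrt{2m}\rceil+1$. If $m<n$ or $s>n/2$, the maximum in the theorem is bounded below by a positive constant, and $S_L\le n$ suffices. Otherwise, apply (8) with $N=n-s$ and $\delta=m/n$, noting that $\bar d/3\le\delta\le n/8$. Place the missing edges among the other $s$ nodes, which is possible since $\binom s2\ge m$. These nodes add at most $s=O(\sqrt M)$ to the walk sum. ∎

## B Proof of Theorem 4.3

Fix $L=2k$, and define
$$F(x,a)=nx^{-L}+\big(n\sqrt x/a+\sqrt a\big)^2,\qquad x,a>0.$$
For fixed $x$, the minimum is at $a=(2n\sqrt x)^{2/3}$ and equals $nx^{-L}+9\cdot2^{-4/3}n^{2/3}x^{1/3}$. This expression is minimized when $x^{3L+1}=16L^3n/27$, where it equals $(3L+1)nx^{-L}$. That is the value in the theorem, so we must show $S_L^*(n)=(1+o(1))\min F$.

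**Upper Bound.** Choose integers $r\mid a$ asymptotic to the minimizing $x$ and $a$. Then $r\to\infty$, $n^2r/a^2=\Theta(a)$ and $nr/a^2\to0$. Since $L\ge2$, the last two terms of (6) are $o(a)$. The first two equal $F(r+1,a)$.

**Lower Bound.** Consider a minimizer, and write $S=S_L=o(n)$. The walks consisting only of loops show that $\tilde A^k\mathbf 1=(d_u^{-k})_u+y$ with $y\ge0$. The vector $(\sqrt{d_u})_u$ is fixed by $\tilde A$, so
$$\sum_u\sqrt{d_u}\,y_u=T-\sum_ud_u^{1/2-k}\ge T-n\ge0.$$
By the Cauchy–Schwarz inequality,
$$S=\|\tilde A^k\mathbf 1\|_2^2\ge\sum_ud_u^{-L}+(T-n)^2/M.\tag9$$

Let $\tau=(M/n)\sqrt{S/n}$ and $Z=\{u:d_u\le\tau\}$. Then $\operatorname{vol}(Z)\le n\tau=o(M)$. Since $T^2\le SM$, we also have
$$|V\setminus Z|\le T/\sqrt\tau\le n(S/n)^{1/4}=o(n).$$
The graph induced on $V\setminus Z$ has total degree at least $M-2\operatorname{vol}(Z)$. Applying (2) to that graph gives $\sum_{u\notin Z}\sqrt{d_u}\ge(1-o(1))M^{3/4}$.

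Let $\sqrt x$ be the average of $\sqrt{d_u}$ over $Z$. By convexity, $\sum_ud_u^{-L}\ge|Z|x^{-L}$, which forces $x\to\infty$. Hence $T-n\ge(1-o(1))(n\sqrt x+M^{3/4})$. Substituting into (9) yields $S\ge(1-o(1))F(x,\sqrt M)$. ∎

## C Proof of Theorem 4.4

Fix $L=2k+1$. Asymptotic notation in this appendix may depend on $L$.

### C.1 The Upper Bound

Taking $a\sim((k+1)^2n)^{1/3}$ in (5) gives the constant $3(k+1)^{1/3}$.

For $L\ge3$, let $h=(2n)^{4/3}$. Take $\mathcal B(a,b,r)$ with $r\sim n^{1/6}$, $ar\sim\sqrt h$ and $ab\sim h$. Every term of $\mathcal E$ is then $O(\sqrt n)$, and (7) becomes
$$(1+o(1))\big(2\sqrt h+4nh^{-1/4}+2n^2/h\big)=(9\cdot2^{-1/3}+o(1))\,n^{2/3}.$$
The smaller of the two constants is $c_L$, which proves part 1.

In what follows, $G$ is a minimizer and $S=S_L(G)$. By part 1, (2) and (4), we have $S=\Theta(n^{2/3})$ and $M=\Theta(n^{4/3})$.

### C.2 The Case $L=1$

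Call $u$ *small* if $d_u\le n/4$. All but $4M/n=o(n)$ nodes are small. An edge $uv$ contributes $2/\sqrt{d_ud_v}$ to $S$. This is at least the sum of $2/\sqrt{nd_y}$ over its small endpoints $y$. By the AM–GM inequality,
$$S\ge\sum_{u\text{ small}}\Big(\frac1{d_u}+\frac{2(d_u-1)}{\sqrt{nd_u}}\Big)\ge\sum_{u\text{ small}}\big(3n^{-1/3}-2n^{-1/2}\big)=(3-o(1))\,n^{2/3}.$$
From now on, $k\ge1$.

### C.3 The Structure of a Minimizer

We first locate an almost bipartite part of $G$ that most walks reach.

**Lemma C.1.** *There are disjoint sets $B,H\subseteq V$ and a subset $B_1\subseteq B$ with the following properties, where $h=\operatorname{vol}(B)$ and $\pi_B(u)=d_u/h$ for $u\in B$.*

- *(a) $h=\Theta(n^{4/3})$, $\operatorname{vol}(H)=(1+o(1))h$ and $\min_{v\in B_1}P(v,H)=1-o(1)$.*
- *(b) If $U_0\sim\pi_B$, then with probability $1-o(1)$ we have $U_0,U_2,\dots,U_{2k}\in B_1$ and no loop occurs in the first $2k$ steps.*
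- *(c) If $U_0$ is uniform on $V$, then with probability $1-o(1)$ we have $U_0\in B$ and $U_{2k}\in B_1$, and no loop occurs in the first $2k$ steps.*

*Proof.* **Stationary start.** Let $\xi_i=\log(d_{U_i}/\sqrt M)$. From Appendix A.1,
$$\mathbb E_\pi e^{\xi_0+\xi_1}\le1,\qquad \mathbb E_\pi e^{-(\xi_0+\xi_L)/2}=S/\sqrt M=O(1).$$
The first relation gives $\mathbb E_\pi(\xi_0+\xi_1)_+\le1$. The second gives $\mathbb E_\pi\xi_0\ge-O(1)$ by Jensen's inequality. Hence $\mathbb E_\pi|\xi_0+\xi_1|=O(1)$.

Let $R=\log\log n$. The events $\{\xi_0>t\}$ and $\{-\xi_1>t\}$ can differ only when $t$ lies between $\xi_0$ and $-\xi_1$. By averaging, there is a $t\in[R,2R]$ for which they differ with probability $O(1/R)$. Set
$$H=\{u:d_u>e^t\sqrt M\},\quad B=\{u:d_u<e^{-t}\sqrt M\},\quad B_1=\{v\in B:P(v,H)\ge1-R^{-1/2}\}.$$
By reversibility and Markov's inequality, $\pi(B\setminus B_1)=o(1)$. Moreover, with probability $1-o(1)$, any two consecutive positions among $U_0,\dots,U_L$ have the property that one lies in $H$ exactly when the other lies in $B_1$. In particular, $\pi(H)=\pi(B)+o(1)$. Each step is a loop with probability $n/M=o(1)$. Thus (a) and (b) follow once we show that $\pi(H)$ is bounded away from zero.

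**Uniform start.** Denote this law by $\mathbb P$. We have $|V\setminus B|\le e^t\sqrt M=o(n)$.

Let $\tau=n^{1/(4L+4)}$ and $Z=\{u:d_u\le\tau\}$. By (3), $\operatorname{vol}(Z)\le\tau^{L+1}S=o(n)$. Therefore
$$\mathbb P(U_i\in Z)\le\frac1n\sum_ud_uP^i(u,Z)=\frac{\operatorname{vol}(Z)}n=o(1),$$
and each step is a loop with probability at most $1/\tau+o(1)=o(1)$.

The variable $\sqrt{d_{U_0}/d_{U_L}}$ has mean $S/n=O(M^{-1/4})$. When $U_0\notin Z$ and $U_L\notin H$, it is at least $\sqrt{\tau e^{-t}}\,M^{-1/4}$. Since $\tau e^{-t}\to\infty$, we obtain $\mathbb P(U_L\in H)=1-o(1)$.

Finally, the law of $U_k$ has density $(M/n)P^kf^2$ with respect to $\pi$. By (4), the second moment of this density is at most $MS/n^2=O(1)$. By the Cauchy–Schwarz inequality, every event $\mathcal A$ determined by $U_k,\dots,U_L$ satisfies $\mathbb P(\mathcal A)=O(\mathbb P_\pi(\mathcal A)^{1/2})$.

Taking $\mathcal A=\{U_L\in H\}$ bounds $\pi(H)$ away from zero. Taking $\mathcal A=\{U_L\in H,\ U_{2k}\notin B_1\}$ completes the proof of (c). ∎

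### C.4 A Decomposition of the Walk Sum

Let $P_0$ be $P$ with its diagonal set to zero. It is again a self-adjoint contraction. Let $K_j$ be the restriction of $P_0^{2j}$ to $B\times B$, and put $Q_j(u,v)=\pi_B(u)K_j(u,v)$. These matrices are symmetric and entrywise nonnegative, and they satisfy
$$Q_0\succeq Q_1\succeq\dots\succeq Q_k\succeq0.$$
Set $g=h^{1/8}f$ and $\rho=nh^{-3/4}=\Theta(1)$, so that $\pi_B(u)g_u^2=\rho/n$.

For a pair $(u,v)\in B\times B$, write $s=g_u$ and $t=g_v$. We denote by $Q[\varphi;\mathcal A]$ the sum of $Q_k(u,v)\varphi$ over the pairs in $\mathcal A$, and omit $\mathcal A$ when summing over all pairs. We have $Q[1]\le1$ and $Q[s^2]\le\rho$, while Lemma C.1 gives
$$Q[1;\,u,v\in B_1]=1-o(1),\qquad Q[s^2;\,v\in B_1]=\rho-o(1).$$

Call a pair *good* if both endpoints lie in $B_1$, or if exactly one does and its degree is at least that of the other. Every other pair is *bad*, and satisfies $\max(s,t)^2\le s^2\mathbf 1_{v\notin B_1}+t^2\mathbf 1_{u\notin B_1}$. Hence
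$$Q[1+s^2+t^2;\text{bad}]=o(1).\tag{10}$$

Let $\psi(s,t)=(s-t)^2(1-st)^2/(st)$, and define
$$w=Q[st],\qquad \nu=Q[(s^2-\rho)(t^2-\rho)],\qquad \Sigma=Q[\psi(s,t);\text{good}],$$
$$z_j=\sum_{y\in B}\pi_B(y)\,g_y^2\,(K_jg)_y\,(K_{k-j}g)_y.$$
All of these are nonnegative, $\nu$ because $Q_k\succeq0$. Also $w\le Q[s^2]\le\rho$.

**Lemma C.2.** *We have*
$$\frac{S}{n^{2/3}}\ge\rho^{-2/3}\Big(2(1+\rho)^2+2\nu+\Sigma-4w+\sum_{j=1}^{k-1}z_j\Big)-o(1).\tag{11}$$

*Proof.* We add the weights of disjoint families of walks.

First consider the walks from $B$ to $H$. If $v\in B_1$ has $p$ neighbors in $H$, then convexity and Lemma C.1(a) give
$$\sum_{y\in H}P(v,y)f_y\ge\frac{p^{3/2}}{d_v\sqrt{\operatorname{vol}(H)}}=\frac{1-o(1)}{f_v\sqrt h}.$$
These walks therefore have weight at least $(1-o(1))\sqrt h\,Q[s/t;\,v\in B_1]$, and so do their reversals. By symmetry,
$$2Q[s/t;\,v\in B_1]\ge2-o(1)+Q\big[(s-t)^2/(st);\text{good}\big].$$
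Here we used $s/t+t/s=2+(s-t)^2/(st)$ when both endpoints lie in $B_1$, and $s/t\ge(s-t)^2/(st)$ when $s\ge t$.

Next, for $0\le j\le k$, consider the walks from $B$ to $B$ whose only loop is step $2j+1$, taken at a node of $B$. Their weight is
$$\sum_{y\in B}(K_jf)_y(K_{k-j}f)_y=\sqrt h\,z_j.$$
The two extreme terms satisfy
$$z_0+z_k=Q[s^3t+st^3]=2Q[s^2t^2]+Q[st(s-t)^2],\qquad Q[s^2t^2]=\rho^2+\nu+o(1).$$

Finally,
$$(s-t)^2\Big(\frac1{st}+st\Big)=2(s-t)^2+\psi(s,t),$$
and (10) gives $Q[(s-t)^2;\text{good}]=2\rho-2w-o(1)$. Adding the contributions and using $\sqrt h=(n/\rho)^{2/3}$ proves (11). The multiplicative errors become additive because $S/\sqrt h=O(1)$. ∎

The only negative term in (11) is $-4w$. The next two lemmas show how loops in the middle of a walk compensate for it.

**Lemma C.3.** *For $0\le j\le k$, we have $z_j\ge w^2$.*

*Proof.* Let $C_j(u,v)=g_uQ_j(u,v)g_v$ and $r_j=C_j\mathbf 1$. Then $w=\sum r_k$ and $z_j=\sum r_jr_{k-j}/\pi_B$, with sums taken over $B$. By diagonal dominance,
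$$0\preceq C_k\preceq C_j\preceq\operatorname{diag}(r_j).$$
In particular, $r_j>0$ wherever $r_k>0$. We restrict the sums below to the support of $r_k$.

Let $x=r_k/r_j$ on this support and $x=0$ elsewhere, and put $J_j=\sum r_k^2/r_j$. The Cauchy–Schwarz inequality for $C_k$ gives
$$J_j=x^\top C_k\mathbf 1\le\sqrt{(x^\top C_kx)\,w}\le\sqrt{J_jw},$$
so $J_j\le w$. By Hölder's inequality,
$$w=\sum\Big(\frac{r_k^2}{r_j}\cdot\frac{r_k^2}{r_{k-j}}\cdot\frac{r_jr_{k-j}}{\pi_B}\cdot\pi_B\Big)^{1/4}\le w^{1/2}z_j^{1/4}.\qquad∎$$

**Lemma C.4.** *There is an absolute constant $\Lambda$ such that, if $1/8\le\rho\le3$ and $0\le j\le k$, then*
$$4w\le2\nu+\Sigma+\Lambda z_j+o(1).$$

*Proof.* Let $\mu=\sum_u\pi_B(u)\min(g_u^4,1)$.

**Step 1: Bounding $w$ by $\mu$.** Let $\chi$ be either $g^2\mathbf 1_{g\le1}$ or $\mathbf 1_{g>1}$. In both cases $Q[\chi_u\chi_v]\le\sum\pi_B\chi^2\le\mu$. Since $Q_k\succeq0$, it follows that $|Q[\chi_u(t^2-\rho)]|\le\sqrt{\nu\mu}$. Writing $I=Q[s^2t^2;\,s\le1<t]$, we obtain
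$$\begin{aligned}
\rho\,Q[st;\,s,t\le1]&\le\rho\,Q[s^2;\,s\le1]\le\mu+I+\sqrt{\nu\mu},\\
Q[st;\,s,t>1]&\le Q[t^2;\,s>1]\le\rho\mu+\sqrt{\nu\mu},\\
2Q[st;\,s\le1<t]&\le Q[1+s^2t^2;\,s\le1<t]\le\mu+I.
\end{aligned}$$
Thus $w\le12\mu+9I+9\sqrt{\nu\mu}$.

Let $\gamma=1152$. If $s\le1$ and $st>\gamma$, then $t/s\ge t>\gamma$, so
$$\psi(s,t)\ge st^3/16\ge\gamma s^2t^2/16.$$
Together with (10), this gives $I\le\gamma^2\mu+16\Sigma/\gamma+o(1)$. Using $36\sqrt{\nu\mu}\le2\nu+162\mu$, we conclude that
$$4w\le2\nu+\Sigma/2+\Gamma\mu+o(1),\qquad \Gamma=210+36\gamma^2.\tag{12}$$

**Step 2: Bounding $\mu$ by $z_j$.** Fix $0<\eta\le1/2$. Call two positive numbers *far* if both their ratio and their product lie outside $(\eta,1/\eta)$. Far numbers satisfy $\psi\ge1/(16\eta)$.

Suppose that $st<\eta^2\min(s^2,1)$, that is, $t<\eta^2s_*$ where $s_*=\min(s,1/s)$. Then every $y>0$ is far from $s$ or from $t$. Indeed, if $y\le\eta s_*$ or $y\ge1/(\eta s_*)$, then $y$ is far from $s$. Otherwise $t/y<\eta$ and $ty<\eta$.

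For $i\le k$, run three independent walks of lengths $i$, $i$ and $2k-i$ from a common node drawn from $\pi$. Call their endpoints $Y$, $Y'$ and $Y''$. By reversibility, $(Y,Y')$ has the stationary law of $(U_0,U_{2i})$. Both $(Y,Y'')$ and $(Y',Y'')$ have the stationary law of $(U_0,U_{2k})$. The event $\{Y\in B,\,Y'\notin B\}$ has probability $o(1)$.

Apply the preceding observation to $g_Y,g_{Y'},g_{Y''}$ and divide by $\pi(B)$. This gives
$$\begin{aligned}\mathbb P_{\pi_B}\big(g_{U_0}g_{U_{2i}}<\eta^2\min(g_{U_0}^2,1)\big)&\le2\,\mathbb P_{\pi_B}\big(\psi(g_{U_0},g_{U_{2k}})\ge\tfrac1{16\eta}\big)+o(1)\\&\le32\eta\Sigma+o(1).\end{aligned}$$
The last step is Markov's inequality. It applies because the law of $(U_0,U_{2k})$ dominates the restriction of $Q_k$ to good pairs, which has mass $1-o(1)$.

Now draw $y\sim\pi_B$ and run independent walks of lengths $2j$ and $2k-2j$ from it, ending at $y_1$ and $y_2$. Then $z_j$ is the expectation of $(g_yg_{y_1})(g_yg_{y_2})$ on the event that both walks are loop-free and end in $B$. This event has probability $1-o(1)$. Using the previous bound for $i=j$ and $i=k-j$, we get
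$$z_j\ge\eta^4\big(\mu-64\eta\Sigma-o(1)\big).$$
Choose $\eta=1/(128\Gamma)$ and substitute into (12). The lemma follows with $\Lambda=\Gamma\eta^{-4}$, which does not depend on $L$. ∎

### C.5 Completing the Proof

Let $\lambda=k-1$. By Lemmas C.2 and C.3,
$$S/n^{2/3}\ge\rho^{-2/3}\big(2(1+\rho)^2-4w+\lambda w^2\big)-o(1),\qquad0\le w\le\rho.\tag{13}$$
If $\lambda\rho\le2$, the main term is smallest at $w=\rho$. By the AM–GM inequality, it is then at least
$$\rho^{-2/3}\big(2+(k+1)\rho^2\big)\ge3(k+1)^{1/3}.\tag{14}$$
For $\lambda\ge1$, the main term of (13) is always at least
$$\Psi(\rho)=\rho^{-2/3}\big(2(1+\rho)^2-4/\lambda\big),$$
and $\Psi'(\rho)$ has the sign of $2\rho^2+\rho-1+2/\lambda$.

**The Case $3\le L\le13$.** Here $\lambda\le5$. If $\lambda\rho\le2$, then (14) applies. Otherwise, note that $\Psi$ is increasing on $[2/\lambda,\infty)$, because $2/\lambda\ge2/5$. Its value at $2/\lambda$ equals the left-hand side of (14) at that point. In both cases $S\ge(c_L-o(1))n^{2/3}$.

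**The Case $L\ge15$.** The function $\Psi$ is minimized at the positive root of the quadratic above, which is $\rho_L$. Its value there is $c'_L$. For $L=15,17,\dots,27$, direct evaluation shows that $c'_L/c_L$ exceeds $0.99$, $0.98$, $0.97$, $0.95$, $0.94$, $0.92$ and $0.92$, respectively. For $L\ge27$, $c'_L$ increases while $c_L$ is constant. This proves part 3.

**The Case $L\ge L_0:=2\Lambda+3$.** If $\rho\notin[1/8,3]$, the main term of (13) is at least $2\rho^{-2/3}(1+\rho^2)>8>c_L$. Otherwise, apply Lemma C.4 to the smallest of $z_1,\dots,z_{k-1}$. Since $k-1\ge\Lambda$, inequality (11) becomes
$$S/n^{2/3}\ge2\rho^{-2/3}(1+\rho)^2-o(1)\ge9\cdot2^{-1/3}-o(1),$$
the minimum being at $\rho=1/2$. This completes part 2.

**Complete Bipartite Graphs.** For $L\le13$, part 4 follows from part 2 and Appendix C.1.

Suppose now that $L\ge27$, and that $K_{a,n-a}$ with $a\le n/2$ has walk sum $O(n^{2/3})$. By (2) and (4), $a=\Theta(n^{1/3})$. The loop-free walks then have weight $(2-o(1))\sqrt{an}$. The walks that start on the large side and loop exactly once, at an odd step, have weight $(k+1-o(1))n/a$. The total is at least $(3(k+1)^{1/3}-o(1))n^{2/3}$, and $3(k+1)^{1/3}>c_L$ when $L\ge27$. ∎

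## D Proof of Proposition 4.5

We use the notation of Appendix A.1 with $d_u=\deg u$ and $P=D^{-1}A$. For odd $L$, the standard termwise argument for the Randić index applies. In the identities
$$S_L=\sum_{u,v}\frac{d_uP^L(u,v)}{\sqrt{d_ud_v}},\qquad n=\sum_{u,v}d_uP^L(u,v)\,\frac{d_u+d_v}{2d_ud_v},$$
corresponding terms have ratio $2\sqrt{d_ud_v}/(d_u+d_v)\ge2\sqrt{n-1}/n$. The star attains equality.

For even $L$, the arguments of Appendix A.1 still give $S_L\ge T^2/M$ and $T\ge M^{3/4}$. Since $T\ge n$, we obtain $S_L\ge T^{2/3}\ge n^{2/3}$.

Conversely, let $n$ be large. Take a clique on $a=\lceil n^{2/3}\rceil$ nodes, and attach $q=\lfloor n/a\rfloor-2$ pendant nodes to each of them. As in the proof of (6), the relevant eigenvalues are $1$ and $-q/(a-1+q)$. This component has $T=O(n)$ and $M\ge a(a-1)$, so its walk sum is at most
$$T^2/M+nq^2/(a-1)^2=O(n^{2/3}).$$
The remaining nodes number between $a$ and $2a$. Joining them in a separate path adds at most $2a$. ∎
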